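# Portfolio Selection with the Optimal Failure Exponent under Return and Risk Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint Estimation and Robustness Optimization (JERO) selects the portfolio that meets a return target and a risk target over the largest likelihood region. This paper asks how often that portfolio misses the targets in the true market, and which portfolio misses them least often. For normal returns, any rule that meets the targets in sample has a failure exponent no larger than the Kullback–Leibler distance from the true market to infeasibility. We prove that one rule attains this bound in every market where the distance is at most 1/20, for any number of assets and any convex constraints. It maximizes the product of the Sharpe ratio and a capped risk margin, and it is computed by one convex program. Maximizing the radius does not attain the bound in general. For targets near the efficient frontier, the exponent of the mean-variance JERO model is asymptotically the square of its radius, and the version based on the full likelihood still loses a factor of up to two.

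## 1 Introduction

This paper is concerned with an investor who fixes a minimum expected return $\mu_{target}$ and a maximum standard deviation $\sigma_{target}$, and then selects a portfolio from historical data. Two issues arise. The first is that the sample may suggest that no portfolio meets both targets when in fact one does. The second is that a portfolio meeting them in sample may miss them in the true market. We show that, with the right selection rule, the second event is no more likely than the first on the exponential scale.

### 1.1 Statistical guarantees in robust optimization

Van Parys, Mohajerin Esfahani and Kuhn [13] used large deviations to prove that robust optimization over a relative entropy ball is statistically optimal. Extensions appear in [1, 9, 11]. These papers prescribe the decay rate of a disappointment probability and seek the least conservative data-dependent bound on cost or regret. Xue, Sun and Yurochkin [15] calibrate robust constraints to a prescribed limiting probability of satisfaction. Li, Xu and Zhan [6] give generalization bounds for robust satisficing. Error exponents for deciding the feasibility of finitely many simulated systems are studied in [12].

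In our problem the targets are prescribed and the decay rate is to be maximized. The rate depends on the unknown market, and protecting one target exposes the other. It is therefore unclear whether a single rule can be best in many markets at once. We know of no earlier result of this kind for a return target combined with a risk target.

### 1.2 JERO framework and the failure exponent

Zhu, Xie and Sim [16] proposed maximizing the radius of an uncertainty set defined by the estimation procedure. Wang, Kong, Ahipasaoglu and Qi [14] applied this idea with both targets. Let $\hat\beta,\hat C$ be the sample mean and covariance, and let $\sigma_w^2=w^\top\hat Cw$. Among portfolios that meet the targets in sample, their JERO-MV model maximizes $\min\{r_m(w),r_v(w)\}$, where

$$r_m(w)=\frac12\ln\Big(1+\frac{(\hat\beta^\top w-\mu_{target})^2}{\sigma_w^2}\Big),\qquad r_v(w)=\ln\frac{\sigma_{target}}{\sigma_w}.$$

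Under the budget constraint, they prove that the solution is efficient and give it in closed form.

A *rule* maps $N$ observations to a portfolio, or returns nothing. It *fails* in the market $\theta$ unless it returns a portfolio whose true mean and risk meet both targets. Its *failure exponent* is

$$E(\theta):=\liminf_{N\to\infty}-\frac1N\ln \mathbb P_\theta(\text{failure}).$$

A rule is *compliant* if every portfolio it returns meets both targets in sample. Any robust model that imposes both targets over a set containing the sample estimate is compliant. This includes JERO-MV.

### 1.3 Main contributions

We study the *product model*, which maximizes $\sqrt{e^{2r_m}-1}\cdot\min\{e^{r_v}-1,1\}$ instead of $\min\{r_m,r_v\}$. Let $\Phi(\theta)$ be the Kullback–Leibler distance to infeasibility, defined in (3).

(i) **The product model is uniformly optimal.** Every compliant rule has $E\le\Phi$. The product model has $E=\Phi$ whenever $\Phi\le1/20$, under arbitrary closed convex constraints (Theorems 4 and 5). Of order $(n+\ln(1/\delta))/\Phi$ observations on $n$ assets then give failure probability at most $\delta$.

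(ii) **Maximizing the radius is not optimal.** As the targets approach the frontier, the exponent of JERO-MV is of order $\Phi^2$. Using the joint likelihood of mean and covariance restores the order $\Phi$, but loses an explicit factor of up to two (Theorem 6).

(iii) **The optimality has limits that no rule can remove.** Dropping compliance gives no uniform gain by a constant factor, and some upper limit on $\Phi$ is necessary (Theorem 7). With three targets the bound $\Phi$ can be unattainable (Remark 2).

Section 2 collects notation and standard facts. Section 3 introduces the model, and Section 4 states the main results. Section 5 gives a numerical illustration, and Section 6 concludes. The proofs are in the appendices.

## 2 Background on Portfolio Selection

Write $\|w\|_C=\sqrt{w^\top Cw}$ and $a_+=\max\{a,0\}$, and let $\mathbf 1$ be the vector of ones. A market is a pair $\theta=(\beta,C)\in\mathbb R^n\times\mathbb S^n_{++}$ with $n\ge2$. We observe $N>n$ independent returns with law $\mathcal N(\beta,C)$. The maximum likelihood estimate is $\hat\theta=(\hat\beta,\hat C)$. All quantities are measured per sampling period.

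Portfolios lie in a nonempty closed convex set $\mathcal P\subseteq\{w:\mathbf 1^\top w=1\}$. Replacing each return $x$ by $(x-\mu_{target}\mathbf 1)/\sigma_{target}$, we may assume that

$$\mu_{target}=0,\qquad\sigma_{target}=1 .$$

Put $m_\theta(w)=\beta^\top w$, $s_\theta(w)=\|w\|_C$ and

$$\mathcal W(\theta):=\{w\in\mathcal P: m_\theta(w)\ge0,\ s_\theta(w)\le1\}.$$

The market is *infeasible* if $\mathcal W(\theta)=\emptyset$. It is *strictly feasible* if some $w\in\mathcal P$ satisfies both inequalities strictly.

Let $L(a):=a-1-\ln a$. The Kullback–Leibler divergence is

$$D(\theta'\|\theta)=\tfrac12\|\beta'-\beta\|_{C^{-1}}^2+\tfrac12\sum_i L(\lambda_i),$$

where $\lambda_i$ are the eigenvalues of $C^{-1}C'$. In one dimension, twice the divergence is

$$k(m',s'\mid m,s):=L(s'^2/s^2)+(m'-m)^2/s^2 .$$

Let $D_2(\theta'\|\theta)$ be the largest divergence between the images of the two laws under a common linear map of rank two. It is continuous, and $D_2\le D$.

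**Proposition 1.** *The following hold.*

*(i) For a Borel set $A$ of markets, $\liminf-\frac1N\ln\mathbb P_\theta(\hat\theta\in A)\ge\inf_AD(\cdot\|\theta)$. Equality holds if $A$ is open.*

*(ii) If events $A_N$ satisfy $\limsup\mathbb P_{\theta'}(A_N)>0$, then $\liminf-\frac1N\ln\mathbb P_\theta(A_N)\le D(\theta'\|\theta)$.*

Both facts are standard. The first follows from the normal–Wishart density of $\hat\theta$, which is $c_N(\det\hat C)^{-(n+2)/2}e^{-ND(\hat\theta\|\theta)}$ with $\ln c_N=O(\ln N)$. The second is the change of measure in Stein's lemma [4, Section 3.4].

We will often change the law of one portfolio return. For $v\ne0$ with mean $m$ and standard deviation $s$, put $b=Cv/s^2$ and

$$\theta[v;m',s']:=\big(\beta+(m'-m)b,\ C+(s'^2-s^2)bb^\top\big).$$

This market gives $v^\top x$ the law $\mathcal N(m',s'^2)$ and preserves the conditional law of $x$ given $v^\top x$. By the chain rule, its divergence from $\theta$ is $\frac12k(m',s'\mid m,s)$. This is the smallest divergence compatible with that marginal.

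Let $K$ be the closed cone generated by $\mathcal P$. For $h\ge0$, the maximum Sharpe ratio relative to the rate $-h$ is

$$H_\theta(h):=\max\{(\beta+h\mathbf 1)^\top v: v\in K,\ \|v\|_C\le1\}.$$

Suppose $H=H_\theta(h)>0$. Then the maximizer $v$ has norm one, and it is characterized by

$$(\beta+h\mathbf 1)^\top y\le H\,v^\top Cy\quad\text{for all }y\in K,\ \text{ with equality at }y=v. \tag{1}$$

We call positive multiples of $v$ *$h$-tangent*. If we change the law of $v^\top(x+h\mathbf 1)$ to $\mathcal N(M',u^2)$ as above, with $M'>0$, then

$$(\beta'+h\mathbf 1)^\top y\le M'v^\top Cy=(M'/u)\,(v/u)^\top C'y\quad\text{for all }y\in K. \tag{2}$$

Hence $v$ remains $h$-tangent, and $H_{\theta'}(h)=M'/u$.

## 3 Product Model

### 3.1 Distance to infeasibility

By analogy with Renegar's notion for conic systems [8], define

$$\Phi(\theta):=\inf\{D(\theta'\|\theta):\mathcal W(\theta')=\emptyset\}. \tag{3}$$

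This quantity can be computed from the efficient frontier. Let

$$\phi_h(x):=\min_{u>0}\{L(u^2)+(x-hu)_+^2\}.$$

The function $\phi_h$ is continuous and nondecreasing, and $0\le\phi_h(x)\le(x-h)_+^2$. For $x>h$, the first-order condition shows that the unique minimizer $u\ge1$ and $d:=x-hu>0$ satisfy

$$u-1/u=hd,\qquad \phi_h(x)=L(u^2)+d^2,\qquad\phi_h'(x)=2d. \tag{4}$$

**Proposition 2.** *We have $\Phi(\theta)=\frac12\inf_{h>0}\phi_h(H_\theta(h))$. Moreover, $D_2(\theta'\|\theta)\ge\Phi(\theta)$ whenever $\theta'$ is not strictly feasible.*

### 3.2 Product of the two margins

In the original units, the product model is

$$\max_{w\in\mathcal W(\hat\theta)}\ \frac{\hat\beta^\top w-\mu_{target}}{\sigma_w}\cdot\min\Big\{\frac{\sigma_{target}-\sigma_w}{\sigma_w},\ 1\Big\}. \tag{5}$$

The rule returns nothing if $\hat\theta$ is not strictly feasible. Multiplying margins is the idea behind Nash's bargaining solution [7] and the analytic center [10]. The cap matters only for portfolios with $\sigma_w\le\sigma_{target}/2$.

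In normalized units, the substitution $y=w/\sigma_w$, as in Charnes and Cooper [2], gives

$$\max_{y,t}\ \sqrt{t\,\hat\beta^\top y}\quad\text{s.t.}\quad 0\le t\le\min\{\mathbf 1^\top y-1,1\},\ \ \hat\beta^\top y\ge0,\ \ \|y\|_{\hat C}\le1,\ \ y\in K. \tag{6}$$

This is a convex program. It is a second-order cone program when $\mathcal P$ is polyhedral.

**Proposition 3.** *Let $\hat\theta$ be strictly feasible. Then (5) has the unique solution $\hat w=\hat y/\mathbf 1^\top\hat y$, where $\hat y$ solves (6). Its sample mean $\hat m$ and standard deviation $\hat s$ satisfy $\hat m>0$ and $\hat s<1$. Under $\hat\theta$ it is $h$-tangent, and hence efficient, for some $h$ with*

$$h=\frac{\hat m}{1-\hat s}\ \text{ if }\hat s>\tfrac12,\qquad 0\le h\le2\hat m\ \text{ if }\hat s=\tfrac12,\qquad h=0\ \text{ if }\hat s<\tfrac12. \tag{7}$$

## 4 Optimal Failure Exponent

### 4.1 The product model

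The main result is deterministic. Up to the limit $1/20$, an estimation error too small to destroy feasibility is also too small to mislead the product model.

**Theorem 4.** *Let $\theta$ and $\hat\theta$ be any two markets, and put $\tau:=\min\{\Phi(\theta),1/20\}$. If $D_2(\hat\theta\|\theta)<\tau$, then $\hat\theta$ is strictly feasible and $\hat w\in\mathcal W(\theta)$.*

The proof reflects the estimated mean or standard deviation of $\hat w$ across the target that is missed. This does not increase the marginal divergence from the truth. When $\hat s>1/2$, condition (7) makes either reflection land on the line $m=h(s-1)$ through the target point.

**Theorem 5.** *The following hold for every $n$, $\mathcal P$ and $\theta$.*

*(i) Every compliant rule has $E(\theta)\le\Phi(\theta)$.*

*(ii) The product model has $E_{prod}(\theta)\ge\tau$. In particular,*

$$E_{prod}(\theta)=\Phi(\theta)\quad\text{whenever}\quad\Phi(\theta)\le1/20 .$$

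*(iii) If $\tau>0$ and $0<\delta<1$, the product model fails with probability at most $\delta$ once*

$$N\ge\frac3\tau\Big(\sqrt n+1+\sqrt{2\ln(3/\delta)}\Big)^2 .$$

### 4.2 The JERO models

In the rest of this section only the budget constraint is imposed. Fix a market in which $\beta$ is not a multiple of $\mathbf 1$. In the notation of [14], its efficient frontier is

$$\mu=\mu_{mvp}+\mu_0\sqrt{\sigma^2-\sigma_{mvp}^2},$$

where $(\sigma_{mvp},\mu_{mvp})$ is the minimum variance point and $\mu_0>0$.

Fix $\sigma_{target}>\sigma_{mvp}$. Let $\bar w$ be the efficient portfolio with this risk, and let $\kappa>0$ be the slope $d\mu/d\sigma$ there. Set

$$\mu_{target}=\beta^\top\bar w-g\,\sigma_{target}.$$

Thus $g$ measures the gap between the targets and the frontier. Denote the normalized market by $\theta_g$.

JERO-MV varies the covariance only as a function of the mean. To separate this feature from the principle of maximizing the radius, we also consider the joint likelihood region $\{\theta':D(\hat\theta\|\theta')\le r\}$. We call the resulting model JERO-J. Minimizing $k(\hat m,\hat s\mid m,s)$ over $m\le0$ and over $s\ge1$ shows that JERO-J maximizes

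$$\min\big\{r_m(w),\ \tfrac12L(\sigma_w^2/\sigma_{target}^2)\big\}\quad\text{over }w\in\mathcal W(\hat\theta).$$

**Theorem 6.** *As $g\downarrow0$, the exponents at $\theta_g$ satisfy*

$$E_{prod}=\Phi\sim\frac{g^2}{2+\kappa^2},\qquad E_{J}\sim\frac{g^2}{2\max\{2,\kappa^2\}},\qquad E_{MV}\sim\frac{g^4}4\sim r_*^2,$$

*where $r_*$ is the optimal JERO-MV radius computed at the true market. Moreover, $E_{MV}\le\frac12L(1-g^2)$ whenever $0<g<1$ and $\mu_{target}\ge\mu_{mvp}$.*

**Remark 1.** When its two radii are equal, JERO-MV has $\hat m^2+\hat s^2=1$. Its risk margin $1-\hat s$ is then about half the square of its return margin. Both margins face sampling errors of order $N^{-1/2}$, so the risk target is poorly protected.

### 4.3 Including all rules

A rule is *consistent* if its failure probability tends to zero in every strictly feasible market. The next result does not assume compliance.

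**Theorem 7.** *The following hold.*

*(i) If $0<g<\kappa$, every consistent rule has $E(\theta_g)\le g^2/2$.*

*(ii) There are strictly feasible markets $\theta_g'\to\theta_0$ such that, as $g\downarrow0$ and uniformly over all rules,*

$$\min\Big\{\frac{E(\theta_g)}{\Phi(\theta_g)},\ \frac{E(\theta_g')}{\Phi(\theta_g')}\Big\}\le1+o(1).$$

*(iii) For $n=2$ and any $c>0$, no rule has $E\ge c\,\Phi$ in all markets.*

Part (iii) shows that the limit on $\Phi$ in Theorem 5 cannot be removed. We have not optimized the value $1/20$.

**Remark 2.** The analogue of Theorem 5 can fail with $q\ge3$ targets. Choose $z\in\mathbb R^q$ with $\sum_i z_i=0$ to meet the targets $\beta_i+z_i\ge0$, using observations from $\mathcal N(\beta,I)$. Here $\Phi=(\sum_i\beta_i)_+^2/(2q)$.

Let $\beta^{(j)}$ have $j$th entry $-\eta<0$ and all other entries $q/(q-1)$. No $z$ succeeds under all $q$ of these models. As $\eta\downarrow0$, we have $D(\mathbf 1\|\beta^{(j)})\to q/(2q-2)$ and $\Phi(\beta^{(j)})\to q/2$. By Proposition 1(ii), every rule has $E/\Phi\le1/(q-1)+o(1)$ at some $\beta^{(j)}$. Rescaling all the means makes $\Phi$ arbitrarily small without changing this bound.

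## 5 Numerical Illustration

Consider weekly returns with $\mu_{mvp}=0.1\%$, $\sigma_{mvp}=1.2\%$ and $\mu_0=0.12$. Take $\mu_{target}=0.192\%$ and $\sigma_{target}=2\%$, which are about 10% and 14% per year. Then $\kappa=0.15$ and $g=0.05$. Table 1 evaluates the leading terms in Theorem 6; it is not a simulation.

**Table 1.** Leading-order failure exponents

| Model | Exponent | $E_{prod}$ divided by exponent |
|---|---|---|
| Product | $1.24\times10^{-3}$ | 1 |
| JERO-J | $6.25\times10^{-4}$ | 1.98 |
| JERO-MV | $1.56\times10^{-6}$ | 791 |

By Theorem 7(i), no consistent rule exceeds $1.25\times10^{-3}$ in this market. Proposition 2 with $h=\kappa-g$ gives $\Phi\le g^2/2=1/800$, well within the range of Theorem 5. Even the optimal exponent is small, so high reliability requires a long sample.

## 6 Conclusion

With two targets, the portfolio that tolerates the largest uncertainty set need not be the most reliable one. Replacing the minimum of two radii by a product of two margins keeps the portfolio efficient and easy to compute. It also gives the best failure exponent among compliant rules, simultaneously in all markets with $\Phi\le1/20$.

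The analysis assumes independent normal returns. It remains open to treat other return laws, and to find the largest range of $\Phi$ on which a single rule attains the bound.

## Appendix A Proof of Proposition 2

Any $w\in\mathcal W(\theta)$ shows that $H_\theta(h)\ge h$. Hence $H_\theta(h)<h$ implies infeasibility.

Fix $h>0$ and put $H=H_\theta(h)$. If $H<h$, then $\Phi(\theta)=0$. Otherwise let $v$ satisfy (1), and let $u$ attain $\phi_h(H)$, so that $H\ge hu$. Change the law of $v^\top(x+h\mathbf 1)$ to $\mathcal N(h'u,u^2)$ with $0<h'<h$. By (2), the new market is infeasible. Letting $h'\uparrow h$ gives $2\Phi(\theta)\le\phi_h(H)$.

Conversely, suppose that $\theta'$ is not strictly feasible. Convex separation gives $a_1,a_2\ge0$, not both zero, with $a_1m_{\theta'}\le a_2(s_{\theta'}-1)$ on $\mathcal P$. For $\eta>0$, put $\theta''=(\beta'-\eta\mathbf 1,(1+\eta)^2C')$. Then $m_{\theta''}\le h(s_{\theta''}-1)$ on $\mathcal P$ for some $h>0$:

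- If $a_1,a_2>0$, take $h=a_2/a_1$.
- If $a_2=0$, take $h=\eta$.
- If $a_1=0$, take $h$ large, using that $s_{\theta''}\ge1+\eta$ and that $m_{\theta''}/s_{\theta''}$ is bounded.

By homogeneity and closure, $(\beta''+h\mathbf 1)^\top y\le h\|y\|_{C''}$ on $K$.

If $H=H_\theta(h)>0$, take $v$ from (1). The variable $v^\top(x+h\mathbf 1)$ has law $\mathcal N(H,1)$ under $\theta$. Under $\theta''$ it has a law $\mathcal N(M'',u^2)$ with $M''\le hu$. Thus $2D_2(\theta''\|\theta)\ge\phi_h(H)$, and this is trivial if $H=0$. Letting $\eta\downarrow0$ gives

$$2D_2(\theta'\|\theta)\ge\inf_{h>0}\phi_h(H_\theta(h)).$$

Since $D\ge D_2$, both assertions follow. $\square$

## Appendix B Proof of Proposition 3

The function

$$f(y)=\ln(\hat\beta^\top y)+\ln\min\{\mathbf 1^\top y-1,1\}$$

is concave on its open domain. By strict feasibility, this domain meets the compact convex set $B=\{y\in K:\|y\|_{\hat C}\le1\}$. Within $B$, $f$ tends to $-\infty$ at the boundary of its domain, so the maximum over $B$ is attained.

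Since $f$ increases strictly along rays, every maximizer has norm one. Strict convexity of the ball then gives a unique maximizer $\hat y$. The unit vectors of $K$ with $\mathbf 1^\top y>0$ are exactly the vectors $w/\sigma_w$ with $w\in\mathcal P$, and on them $e^f$ is the objective of (5). This proves the first two assertions.

By optimality, there is a supergradient of $f$ at $\hat y$ whose inner product with $y\in B$ is maximized at $\hat y$. It has the form $(\hat s/\hat m)\hat\beta+\xi\mathbf 1$. Here $\xi=\hat s/(1-\hat s)$ if $\hat s>1/2$, $\xi\in[0,1]$ if $\hat s=1/2$, and $\xi=0$ otherwise. Taking $h=\xi\hat m/\hat s$ gives tangency and (7).

Finally, (1) and the Cauchy–Schwarz inequality show that any other portfolio with sample risk at most $\hat s$ has sample mean below $\hat m$. $\square$

## Appendix C Proof of Theorem 4

Put $\Delta=2D_2(\hat\theta\|\theta)$, so that $\Delta<2\tau\le1/10$. By Proposition 2, both $\hat\theta$ and $\theta$ are strictly feasible. Take $h,\hat m,\hat s$ from Proposition 3, and let $m,s$ be the true mean and standard deviation of $\hat w$. Suppose, for a contradiction, that $m<0$ or $s>1$. Define

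$$M=m+h,\quad\hat M=\hat m+h,\quad S=\frac{|M|}s,\quad\hat H=\frac{\hat M}{\hat s},\quad p=\frac{\hat m}{\hat s},\quad H=H_\theta(h)>0,$$

and let $k_0=k(\hat M,\hat s\mid M,s)\le\Delta$. Proposition 2 gives

$$2\tau\le\phi_h(H)\le H^2. \tag{C.1}$$

For $h=0$ this follows from the continuity of $H_\theta(\cdot)$, since $\phi_0(H)=H^2$.

**Step 1: elementary bounds.** Both $L(3/5)$ and $L(25/16)$ exceed $1/10$. Hence

$$a:=\hat s^2/s^2>3/5. \tag{C.2}$$

In particular, $s>1$ implies $\hat s^2>3/5$ and $\hat s>3/4$.

If $m<0$, then $k_0\ge L(a)+ap^2\ge\ln(1+p^2)$. Since $\ln(10/9)>1/10$,

$$m<0\ \Longrightarrow\ p<1/3. \tag{C.3}$$

**Step 2: regression.** We claim that

$$H^2-S^2\le(1+\hat H^2)(\Delta-k_0). \tag{C.4}$$

The factor $1+\hat H^2$ is the one in the efficiency test of Gibbons, Ross and Shanken [5].

We may assume that $H>S$. The vector $v$ in (1) is then not parallel to $\hat w$. Put $Y=\hat w^\top(x+h\mathbf 1)$ and $V=v^\top(x+h\mathbf 1)$, and let $\rho\in(-1,1)$ be their correlation under $\theta$.

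Under $\theta$, the regression of $V$ on $Y$ has intercept $\alpha=H-\rho M/s>0$ and residual variance $1-\rho^2$. Under $\hat\theta$, its intercept is

$$\hat\alpha=(\hat\beta+h\mathbf 1)^\top v-\hat M\,\hat w^\top\hat Cv/\hat s^2\le0,$$

because $\hat w$ is $h$-tangent. Apply the chain rule to $(Y,V)$, discard the residual variance term, and minimize over the difference $c$ of the slopes. This gives

$$\Delta-k_0\ge\min_c\frac{\mathbb E_{\hat\theta}(\hat\alpha-\alpha+cY)^2}{1-\rho^2}=\frac{(\alpha-\hat\alpha)^2}{(1-\rho^2)(1+\hat H^2)}.$$

Now $(\alpha-\hat\alpha)^2\ge\alpha^2$, and

$$\alpha^2-(1-\rho^2)(H^2-S^2)=(M/s-\rho H)^2\ge0.$$

This proves (C.4).

**Step 3: reflection.** We claim that

$$\phi_h(S)\le k_0. \tag{C.5}$$

If $M<0$, then $k_0\ge S^2\ge\phi_h(S)$. Suppose that $M\ge0$. Taking $u=s'/s$ in the definition of $\phi_h$ gives

$$\phi_h(S)\le k(hs',s'\mid M,s)\quad\text{for every }s'>0.$$

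If $m<0$, take $s'=\hat s$. By (7), $h(1-\hat s)\le\hat m$. Hence $|h\hat s-M|\le\hat m+|m|=\hat M-M$, and (C.5) follows.

If $s>1$, write $\hat s=1-\epsilon$. Since $\hat s>1/2$, (7) gives $\hat M=h(1+\epsilon)$. Take $s'=1+\epsilon$. Then

$$k_0-k(hs',s'\mid M,s)=2\ln\frac{1+\epsilon}{1-\epsilon}-\frac{4\epsilon}{s^2}>0,$$

and (C.5) follows again.

**Step 4: the case $\hat s\le1/2$ and $h<p/4$.** Step 1 excludes $s>1$, so $m<0$. By (7), $h\le\hat m/2$ and $\hat H=p+2h<3p/2$. Using (C.2),

$$k_0-S^2\ge\frac{\hat M(\hat M-2M)}{s^2}\ge\frac{\hat m^2-h^2}{s^2}\ge\frac9{20}p^2\ge\frac{\hat H^2}5 .$$

Then (C.1) and (C.4) give

$$2\tau\le H^2\le S^2+\Delta-k_0+\hat H^2/10\le\Delta,$$

a contradiction.

**Step 5: the remaining cases.** Now $h>0$. By (C.1) and (C.5), there are $x_0<x_1$ in $[\max\{S,h\},H]$ with $\phi_h(x_0)=k_0$ and $\phi_h(x_1)=2\tau$.

Fix $x\in(x_0,x_1)$ and take $u,d$ from (4). Since $L(u^2)+d^2<1/10$ and $L(u^2)\ge(u-1)^2$, we have

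$$u<\frac54,\qquad d<\frac13,\qquad du\le d+\frac{d^2+(u-1)^2}2<\frac1{\sqrt{10}}+\frac1{20}<\frac38 .$$

We claim that

$$d\hat H^2\le hu. \tag{C.6}$$

Suppose first that $\hat s\le1/2$. Then $\hat s=1/2$, $m<0$ and $p/4\le h\le p$. Hence $\hat H^2=(p+2h)^2\le9ph$. By (C.3), $d\hat H^2<h\le hu$.

Suppose next that $\hat s>1/2$. Then $h+p=h/\hat s$, so $\hat H^2=(h+2p)^2=h^2+4ph/\hat s$. Since $u-hd=1/u$, (C.6) is equivalent to $4dpu\le\hat s$. If $m<0$, then

$$4dpu<4\cdot\tfrac38\cdot\tfrac13=\tfrac12<\hat s .$$

If $s>1$, then $p=h(1-\hat s)/\hat s$ and $hdu=u^2-1$ give

$$\frac{4dpu}{\hat s}=\frac{4(u^2-1)(1-\hat s)}{\hat s^2}<4\cdot\frac9{16}\cdot\frac14\cdot\frac53<1 .$$

This proves (C.6).

Since $x=d+hu$, (C.6) says that $\phi_h'(x)\le2x/(1+\hat H^2)$. Integrating over $(x_0,x_1)$ and using (C.4), we obtain

$$2\tau-k_0\le\frac{x_1^2-x_0^2}{1+\hat H^2}\le\frac{H^2-S^2}{1+\hat H^2}\le\Delta-k_0 .$$

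This contradicts $\Delta<2\tau$. $\square$

## Appendix D Proof of Theorem 5

The sets $\mathcal W(\theta)$ are locally uniformly bounded, so the feasible markets form a closed set. A compliant rule fails whenever $\hat\theta$ lies in the open complement. Proposition 1(i) therefore gives (i).

By Theorem 4, failure of the product model implies $D(\hat\theta\|\theta)\ge\tau$. Proposition 1(i) gives (ii).

For (iii), put $z=\sqrt{2\ln(3/\delta)}$ and $\eta=(\sqrt n+1+z)/\sqrt N$. Then $\eta^2\le\tau/3\le1/60$. Gaussian concentration gives $\|\hat\beta-\beta\|_{C^{-1}}\le\eta$ except with probability $e^{-z^2/2}$.

The singular values of an $(N-1)\times n$ standard Gaussian matrix lie within $\sqrt n+z$ of $\sqrt{N-1}$, except with probability $2e^{-z^2/2}$ [3, Theorem II.13]. Hence, with the same exception, the eigenvalues of $C^{-1/2}\hat CC^{-1/2}$ lie in $[(1-\eta)^2,(1+\eta)^2]$. So do the eigenvalues of its compressions to planes.

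Taylor's theorem gives $L(u^2)\le(1+(1-\eta)^{-2})\eta^2<\frac52\eta^2$ for $|u-1|\le\eta$. Thus, with probability at least $1-\delta$,

$$2D_2(\hat\theta\|\theta)<\eta^2+5\eta^2\le2\tau,$$

and Theorem 4 applies. $\square$

## Appendix E Proof of Theorem 6

**Distance to infeasibility.** The frontier and its portfolios are smooth functions of the market and the risk level near $(\theta_0,1)$. Let $G(\theta)$ be the efficient return at risk one. Near $\theta_0$, a market is feasible if and only if $G\ge0$, and strictly feasible if and only if $G>0$. The envelope theorem gives

$$G(\theta)=m_\theta(\bar w)+\kappa(1-s_\theta(\bar w))+O(\|\theta-\theta_0\|^2). \tag{E.1}$$

Let $\theta=\theta_0+O(g)$ be feasible. Since $\theta_0$ is a limit of infeasible markets, $\Phi(\theta)=O(g^2)$. Also, $D(\hat\theta\|\theta)$ is at least a constant times $\min\{\|\hat\theta-\theta\|^2,1\}$. Hence only estimates with $\|\hat\theta-\theta\|\le Rg$, for a large fixed $R$, affect $\Phi$ or the exponent of a compliant rule. All error terms below are uniform over these estimates.

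Put $a_1=m_{\hat\theta}(\bar w)-m_\theta(\bar w)$ and $a_2=s_{\hat\theta}(\bar w)-s_\theta(\bar w)$. By Section 2, the smallest divergence with given $(a_1,a_2)$ is

$$\tfrac12a_1^2+a_2^2+o(g^2). \tag{E.2}$$

By (E.1), $G(\hat\theta)=G(\theta)+a_1-\kappa a_2+o(g)$. Minimizing (E.2) over the infeasible half-plane gives

$$\Phi(\theta)=\frac{G(\theta)^2}{2+\kappa^2}+o(g^2). \tag{E.3}$$

Since $G(\theta_g)=g$, the first assertion follows from Theorem 5. From now on $\theta=\theta_g$.

**JERO-J.** Suppose $G(\hat\theta)>0$. The feasible arc of the sample frontier has length $O(g)$. Along it, the return radius increases from zero and the risk radius decreases to zero. As in [14], each JERO model selects the efficient portfolio at which its two radii coincide.

This portfolio is $\bar w+O(g)$. Its sample moments $\hat m,\hat s$ and true moments $m,s$ therefore satisfy

$$\hat m+\kappa(1-\hat s)=G(\hat\theta)+o(g),\qquad m=\hat m-a_1+o(g),\qquad s=\hat s-a_2+o(g).$$

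For JERO-J, equality of the radii gives $\hat m=\sqrt2(1-\hat s)+o(g)$. With $Z=a_1+\sqrt2a_2$, we obtain

$$(\sqrt2+\kappa)\,m=\sqrt2g-\kappa Z+o(g),\qquad(\sqrt2+\kappa)(1-s)=g+Z+o(g).$$

Up to shifts of size $o(g)$, the failure set is thus the union of the three half-planes

$$Z>\sqrt2g/\kappa,\qquad Z<-g,\qquad a_1-\kappa a_2<-g.$$

The minima of (E.2) over them are asymptotic to $g^2/(2\kappa^2)$, $g^2/4$ and $g^2/(2+\kappa^2)$. The smallest is $g^2/(2\max\{2,\kappa^2\})$, and Proposition 1(i) gives the result.

**JERO-MV, upper bound.** Assume $0<g<1$ and $\mu_{target}\ge\mu_{mvp}$, which holds for small $g$. Let $w$ be efficient under $\theta$, with risk $s>1$ close to one and mean $m\in(0,1)$. The tangent to the frontier at $w$ has intercept below $\mu_{mvp}\le0$. Hence $w$ is $h$-tangent for some $h>0$.

By (2), $w$ remains $h$-tangent in $\theta'=\theta[w;m,\sqrt{1-m^2}]$. In that market, $r_m(w)=r_v(w)>0$. Any riskier portfolio has smaller $r_v$. By (1), any other feasible portfolio with no greater risk has smaller $r_m$. So $w$ is the unique JERO-MV solution at $\theta'$.

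By continuity and local boundedness, the solutions for all estimates near $\theta'$ are close to $w$. They therefore violate the true risk target. Proposition 1(i) gives $E_{MV}\le\frac12L((1-m^2)/s^2)$. Letting $s\downarrow1$ gives

$$E_{MV}\le\tfrac12L(1-g^2)\sim g^4/4.$$

**JERO-MV, lower bound.** Suppose $D(\hat\theta\|\theta)\le g^4$. Then $\hat\theta=\theta+O(g^2)$ and $G(\hat\theta)=g+O(g^2)$. Equality of the radii reads $\hat m^2+\hat s^2=1$. Hence $\hat m=g+O(g^2)$, and the true mean is positive.

Failure therefore requires $s>1$. This forces

$$D(\hat\theta\|\theta)\ge\tfrac12L(\hat s^2)=(1+o(1))\,g^4/4.$$

Proposition 1(i) gives the lower bound. Finally, taking $\hat\theta=\theta$ gives $r_*=-\ln\hat s\sim g^2/2$. $\square$

## Appendix F Proof of Theorem 7

Under $\theta_g$, the portfolio $\bar w$ is $h$-tangent with $h=\kappa-g>0$. Consider $\theta'=\theta_g[\bar w;m',s']$ with $-h<m'<0$. Every $w\in\mathcal W(\theta_g)$ has $\bar w^\top Cw\le1$. By (2),

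$$m_{\theta'}(w)+h\le(m'+h)\,\bar w^\top Cw<h.$$

Hence

$$\mathcal W(\theta_g)\cap\mathcal W(\theta')=\emptyset. \tag{F.1}$$

(i) Take $m'=-\eta^2$ and $s'=1-\eta$. In the market $\theta_g[\bar w;0,1]$, the portfolio $\bar w$ is efficient, is not the minimum variance portfolio, and has frontier slope $h$. Expansion (E.1) at that market gives $G(\theta')=h\eta+O(\eta^2)$. So $\theta'$ is strictly feasible for small $\eta$.

Under $\theta'$, a consistent rule selects from $\mathcal W(\theta')$ with probability tending to one. By (F.1) and Proposition 1(ii), $E(\theta_g)\le D(\theta'\|\theta_g)$. The right side tends to $g^2/2$ as $\eta\downarrow0$.

(ii) Put

$$\theta_g'=\theta_g\Big[\bar w;-g^2,\ 1-\frac{\kappa g}2\Big],\qquad\theta''=\theta_g\Big[\bar w;\frac{\kappa^2g}{2+\kappa^2},\ 1-\frac{\kappa g}{2+\kappa^2}\Big].$$

These markets share their conditional laws with $\theta_g$. By (E.1)–(E.3),

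$$D(\theta''\|\theta_g)\sim\frac{g^2}{2+\kappa^2}\sim\Phi(\theta_g),\qquad D(\theta''\|\theta_g')\sim\frac{\kappa^4g^2}{4(2+\kappa^2)}\sim\Phi(\theta_g').$$

By (F.1), every output fails in $\theta_g$ or in $\theta_g'$. Under $\theta''$, one of these two events has probability at least $1/2$ for infinitely many $N$. Proposition 1(ii) gives the claim.

(iii) For small $\eta>0$, let $\theta^{(1)}$ have mean $(1,-2)$ and covariance $\mathrm{diag}(\eta^2,1)$. Obtain $\theta^{(2)}$ by exchanging the two assets. Meeting the return target in $\theta^{(i)}$ requires $w_i\ge2/3$, so no portfolio succeeds in both markets.

In an infeasible market, asset $i$ by itself must miss a target. Hence $\Phi(\theta^{(i)})\ge\frac12L(\eta^{-2})$.

On the other hand, $\theta''=(\mathbf 1,\eta^2I)$ satisfies $D(\theta''\|\theta^{(i)})=\frac12(L(\eta^2)+9)$. As in (ii), every rule has

$$\min_i\frac{E(\theta^{(i)})}{\Phi(\theta^{(i)})}\le\frac{L(\eta^2)+9}{L(\eta^{-2})}.$$

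The right side tends to zero as $\eta\downarrow0$. $\square$
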